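\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{The critical speed of the inner loop in CVaR $Q$-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk-aware $Q$-learning estimates a risk measure by stochastic optimization in an inner loop and substitutes the current estimate into an outer $Q$-update. We determine how fast the inner loop has to run. Consider a finite Markov decision process with discount factor $\gamma$, iterates truncated to the a priori range $[0,V]$ of the values, and $T$ inner subgradient steps, each $\lambda$ times the outer step. Put $\kappa=\lambda T$. For conditional value-at-risk (CVaR) we find an explicit threshold $\kappa^*$, asymptotic to $V/(2(1-\gamma))$ as $\gamma\to1$. If $\kappa>\kappa^*$, the algorithm converges almost surely under the step-size conditions of classical $Q$-learning, for CVaR and for every optimized certainty equivalent whose loss is no steeper. If $\kappa<\kappa^*$ and $\gamma\ge1/2$, there are a CVaR problem and a starting point for which, with small steps and an adversarial order of sampling, the error equals $V$ forever with high probability. This failure occurs for every consistent inner solver with the same speed limit. When all state-action pairs are updated at the same rate, the threshold falls to order $V/\sqrt{1-\gamma}$: convergence holds for $\kappa\ge6V/\sqrt{1-\gamma}$, and for $\gamma$ close to one it can fail for every $\kappa\le10^{-6}V/\sqrt{1-\gamma}$, even with synchronous sampling.

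\medskip
\noindent\emph{Keywords:} Markov decision processes; Conditional value-at-risk; Stochastic approximation; Time-scale separation; $Q$-learning.
\end{abstract}

\section{Introduction}

Classical $Q$-learning converges under very weak conditions. The state-action pairs may be sampled in any order, provided that the step-sizes of each pair have an infinite sum and a finite sum of squares \cite{WD,Tsi}. The proof uses the fact that one transition gives an unbiased estimate of the Bellman operator.

For a risk-aware Markov decision process (MDP), no such estimate is usually available. Huang and Haskell \cite{HH} observed that many risk measures are values of stochastic optimization problems, and on this basis they proposed risk-aware $Q$-learning (RaQL). An inner loop of length $T$ improves an approximate optimizer. An outer loop evaluates the sampled objective at that point and updates the $Q$-value. Their work leaves a basic design question: how much inner optimization does each outer update need? They argue that the inner loop controls overestimation, yet their experiments work well with $T=1$. They name faster risk estimation as a goal for future research.

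We answer this question for conditional value-at-risk (CVaR), with inner steps proportional to outer steps. Under arbitrary sampling, and for $\gamma\ge1/2$, there is an exact critical speed. Above it, the algorithm converges on every MDP. Below it, overestimation can circulate through the $Q$-table forever, and no consistent inner solver of the same speed prevents this.

\subsection{Literature review}

\subsubsection{Risk measures}

The minimization formula for CVaR is due to \cite{RU}. It is an instance of the optimized certainty equivalent (OCE) of \cite{BT}. In \cite{BFP}, the minimizer and the minimum are estimated together by stochastic approximation. The distribution there is fixed, so the estimates do not feed back into the data.

\subsubsection{Risk-aware MDPs}

Dynamic programming for nested risk measures is developed in \cite{Rus}. For exponential utility and utility-based shortfall, a single recursion suffices \cite{Bor02,STSO,TPNB}. Coupled updates of quantiles and values are analyzed in \cite{JP} over a finite horizon, where errors cannot travel around a cycle.

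Over an infinite horizon, the usual approach is to let the ratio of inner to outer steps tend to infinity. The dynamic CVaR critic of \cite{LD} uses two time scales, and the robust $Q$-learning method of \cite{Liang} uses three. Convergence of RaQL for every fixed $T$ is stated in \cite[Theorem 4.4]{HH}. The inner steps there do not decrease with the outer iteration, and Remark \ref{rem:const} shows that the statement fails in that form. More recently, \cite{WLH} proposes that the inner step of CVaR RaQL should decay at the same rate as the outer step. This is the regime that we study.

\subsubsection{Stochastic approximation and $Q$-learning}

Two-time-scale theory goes back to \cite{Bor97}. Results for a constant ratio of steps, such as \cite{SC}, assume a strongly monotone inner problem whose solution depends smoothly on the outer variable. For CVaR on a finite MDP, the inner objective is piecewise linear and can be flat on a long interval. Adversarial update orders were used to prove necessary conditions for linear iterations in \cite{CM}, and to make incremental policy iteration cycle in \cite{WB}.

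Our proofs borrow three tools. The first is the fluid-limit method \cite{KY,BHS}. The second is the distance potential of subgradient analysis \cite{NJLS}, which we modify to obtain the exact constant. The third is the residual bound for inexact Krasnosel'skii--Mann iterations in \cite{BCP}, which extends work of Baillon and Bruck \cite{BB}.

\subsection{Contributions}

Let $\kappa$ be the total inner step-size per unit of outer step-size. Throughout, the MDP is finite and the iterates are truncated to $[0,V]$.

\begin{enumerate}
\item \textbf{An exact threshold.} We give an explicit $\kappa^*$ such that $\kappa>\kappa^*$ implies almost sure convergence under arbitrary sampling. This covers every OCE with a Lipschitz loss, with $\kappa^*$ depending on the Lipschitz constant. No smoothness, uniqueness or stability of the inner minimizer is assumed. For CVaR and $\gamma\ge1/2$, the threshold cannot be lowered.

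\item \textbf{A lower bound for all inner solvers.} The failure below $\kappa^*$ needs only the outer update of RaQL, together with an inner solver that is consistent on a fixed problem and raises its estimate no faster than the subgradient loop can. It holds with high probability, for small steps, a suitable starting point and adversarial sampling. In this sense the subgradient method is an optimal inner solver.

\item \textbf{The cost of asynchrony.} Under balanced sampling, the worst-case threshold for CVaR has order $V/\sqrt{1-\gamma}$ as $\gamma\to1$, compared with $V/(1-\gamma)$ under arbitrary sampling. In particular, failure does not require an adversarial order. It occurs under synchronous sampling.
\end{enumerate}

Section 2 sets up the model, and Section 3 records what we need about the inner problem. Section 4 states the algorithm and the theorems, and Section 5 proves them. Section 6 concludes. The Appendix treats a risk measure with a dual variable.

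\section{Preliminaries}

Table \ref{tab} lists the recurring symbols. We write $\|\cdot\|$ for the supremum norm and $x_+=\max\{x,0\}$. Inequalities between vectors are componentwise.

\begin{table}[h]
\centering
\caption{Key notation}\label{tab}
\begin{tabular}{cl}
\hline
$V$ & A priori bound $C_{\max}/(1-\gamma)$ on the values\\
$\ell,\ b$ & Loss function, with slope at most $1+b$\\
$G,\ g_i,\ \rho_i$ & Sampled inner objective, its mean, and the minimum of the mean\\
$\theta_n(i)$ & Outer step-size of the pair $i$ at iteration $n$\\
$T,\ \lambda,\ \kappa$ & Inner loop length, inner step multiplier, and $\kappa=\lambda T$\\
$\sigma,\ \Gamma$ & Upward speed limit $\kappa b$, and the overshoot function\\
\hline
\end{tabular}
\end{table}

\subsection{Risk measures}

\begin{assumption}\label{as:loss}
The loss $\ell:\R\to\R$ is convex, nondecreasing and $(1+b)$-Lipschitz for some $b>0$. It satisfies $\ell(0)=0$ and $\ell(x)\ge x$ for all $x$.
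\end{assumption}

We write $\ell'$ for the left derivative. The OCE of a bounded random cost $X$ is
\[
\rho(X)=\min_{y\in\R}\E[G(X,y)],\qquad G(x,y):=y+\ell(x-y).
\]
It is monotone and translation invariant, and $\rho(0)=0$. The function $G$ is nondecreasing in $x$ and satisfies $G(x,y)\ge x$. CVaR at level $\alpha\in(0,1)$ is the case
\[
\ell(x)=(1+b)x_+,\qquad b=\alpha/(1-\alpha).
\]

\subsection{Risk-aware MDPs}

Let $\mathbb S$ and $\mathbb A$ be the state and action spaces, and let $\gamma\in(0,1)$. A pair $i=(s,a)\in\mathbb K:=\mathbb S\times\mathbb A$ has cost $c_i$ and next-state law $P_i$.

\begin{assumption}\label{as:mdp}
$\mathbb S$ and $\mathbb A$ are finite, and $0\le c_i\le C_{\max}$ for a given $C_{\max}>0$. Put $V:=C_{\max}/(1-\gamma)$.
\end{assumption}

Assumptions \ref{as:loss} and \ref{as:mdp} are standing assumptions. For $v\in[0,V]^{\mathbb S}$ define
\[
g_i(v,y):=\sum_{s'}P_i(s')\,G(v(s'),y),\qquad \rho_i(v):=\min_{y\in\R}g_i(v,y).
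\]
The Bellman operator is $(\cT Q)(i):=c_i+\gamma\rho_i(v_Q)$, where $v_Q(s):=\min_aQ(s,a)$. It is a monotone $\gamma$-contraction of $[0,V]^{\mathbb K}$. Its fixed point $Q^*$ is the optimal $Q$-value of the nested risk problem \cite{Rus,HH}. We put $v^*:=v_{Q^*}$.

\section{The inner problem}

The function $g_i(v,\cdot)$ is convex, nonincreasing on $(-\infty,0]$ and nondecreasing on $[V,\infty)$. Let $\partial^-$ and $\partial^+$ denote its left and right derivatives. For $q\ge0$ define
\begin{align*}
Y_i^-(v;q)&:=\min\{y\in[0,V]:\ \partial^+g_i(v,y)\ge-q\},\\
Y_i^+(v;q)&:=\max\{y\in[0,V]:\ \partial^-g_i(v,y)\le q\}.
\end{align*}
We omit $q$ when it is zero. Thus $[Y_i^-(v),Y_i^+(v)]$ is the set of minimizers in $[0,V]$.

\begin{lem}\label{lem:Y}
If $u,v\in[0,V]^{\mathbb S}$ and $u\le v+m$ with $m\ge0$, then $Y_i^\pm(u;q)\le Y_i^\pm(v;q)+m$. In particular, $Y_i^\pm(\cdot\,;q)$ are monotone and $1$-Lipschitz.
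\end{lem}

\begin{proof}
Convexity of $\ell$ gives
\begin{equation}\label{eq:slopes}
\partial^\pm g_i(u,y+m)\ge\partial^\pm g_i(v,y).
\end{equation}
For $Y^-$, apply this at $y=Y_i^-(v;q)$; the claim is trivial if $y+m>V$. For $Y^+$, apply it at $y=Y_i^+(u;q)-m$; the claim is trivial if $y<0$.
\end{proof}

The next function measures how far the outer estimate can overshoot when the data move by $M$ and the inner variable lags behind. For $\kappa>0$, put $\sigma:=\kappa b$ and
\begin{equation}\label{eq:Gamma}
\Gamma(M):=b\Big[M-\sigma\ln\Big(1+\frac M\sigma\Big)\Big]=bM^2\int_0^1\frac{x}{\sigma+Mx}\,dx,\qquad M\ge0.
\end{equation}
The integral shows that $\Gamma(M)/M$ is increasing and $\Gamma(M)/M^2$ is decreasing.

\begin{defn}\label{def:kstar}
If $\gamma(1+b)\le1$, set $\kappa^*:=0$. Otherwise set
\[
\kappa^*:=\frac{V}{b\,r^*},\qquad\text{where } r^*>0\text{ solves}\quad\frac{\ln(1+r^*)}{r^*}=1-\frac{1-\gamma}{\gamma b}.
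\]
\end{defn}

Since $\ln(1+r)/r$ decreases from $1$ to $0$, the root is unique, and
\begin{equation}\label{eq:sign}
\gamma(V+\Gamma(V))<V\ \text{ if }\kappa>\kappa^*,\qquad \gamma(V+\Gamma(V))>V\ \text{ if }\kappa<\kappa^*.
\end{equation}
We have $\ln(1+r)/r>1-r/2$, with a difference of order $r^2$ near zero. Hence
\begin{equation}\label{eq:asymp}
\kappa^*<\frac{\gamma V}{2(1-\gamma)},\qquad\text{and}\qquad\kappa^*\sim\frac{V}{2(1-\gamma)}\quad\text{as }\gamma\to1\text{ with $b$ fixed}.
\end{equation}

\section{Risk-aware $Q$-learning algorithm}

\subsection{Algorithm description}

The algorithm stores $Q_n(i),y_n(i)\in[0,V]$ for each pair $i$. Its parameters are an integer $T\ge1$ and a number $\lambda>0$, and we put $\kappa:=\lambda T$. Let $\cF_n$ be the history at the start of iteration $n$. The step-sizes $\theta_n(i)\in[0,1]$ are $\cF_n$-measurable.

\medskip
\noindent\textbf{Algorithm 1.} At iteration $n$, put $v_n:=v_{Q_n}$. Pairs with $\theta_n(i)=0$ are unchanged. For every other pair, suppressing $i$, do the following.

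\textbf{Step 1} (sampling). Draw $s'_{n,1},\dots,s'_{n,T}$, each with law $P_i$ given $\cF_n$. Put $X_{n,t}:=v_n(s'_{n,t})$.

\textbf{Step 2} (outer update). Set
\begin{equation}\label{eq:outer}
Q_{n+1}=\min\big\{V,\ (1-\theta_n)Q_n+\theta_n\big(c+\gamma\,G(X_{n,1},y_n)\big)\big\}.
\end{equation}

\textbf{Step 3} (inner loop). Start from $y_{n,1}:=y_n$. For $t=1,\dots,T$ set
\begin{equation}\label{eq:inner}
y_{n,t+1}=\Pi_{[0,V]}\big[y_{n,t}+\lambda\theta_n\big(\ell'(X_{n,t}-y_{n,t})-1\big)\big],
\end{equation}
where $\Pi$ denotes projection. Then put $y_{n+1}:=y_{n,T+1}$.
\medskip

This is the scheme of \cite{HH} for an OCE, with four changes. The inner steps are proportional to the outer step, the inner loop stays at one pair, the inner iterates are not averaged, and $Q$ is truncated at $V$. With $T=1$, the algorithm can run along a single trajectory.

\begin{assumption}\label{as:steps}
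Almost surely, $\sum_n\theta_n(i)=\infty$ and $\sum_n\theta_n(i)^2<\infty$ for all $i\in\mathbb K$.
\end{assumption}

\begin{defn}
Sampling is \emph{balanced} if $\sum_n(\theta_n(i)-\theta_n(j))$ converges almost surely for all $i,j\in\mathbb K$.
\end{defn}

Synchronous sampling, in which all pairs have the same step-size, is balanced. So is any sampling in which each pair has a positive limiting visit frequency and receives the step $1/k$ at its $k$-th visit. Indeed, $\sum_{m<n}\theta_m(i)-\ln n$ then converges for each $i$.

For the first lower bound we allow Step 3 to be replaced.

\begin{defn}\label{def:solver}
An \emph{inner solver} is any rule that produces $\cF_n$-measurable values $y_n(i)\in[0,V]$ for use in \eqref{eq:outer}. It may use additional samples and unlimited memory.

(i) It has \emph{speed at most $\sigma$} if $y_{n+1}(i)-y_n(i)\le\sigma\theta_n(i)$ for all $n$ and $i$.

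(ii) It is \emph{consistent} if the following holds for every step-size process and every pair $i$. Suppose that eventually only $i$ is sampled, that $v_n$ eventually equals a fixed $v$ on the support of $P_i$, and that $\sum_n\theta_n(i)=\infty$ and $\sum_n\theta_n(i)^2<\infty$. Almost surely on this event, all limit points of $y_n(i)$ minimize $g_i(v,\cdot)$.
\end{defn}

The loop \eqref{eq:inner} has speed at most $\kappa b$. It is consistent by Lemma \ref{lem:track} below.

\begin{rem}\label{rem:const}
In \cite{HH}, the inner steps restart from a constant $C>0$ at each outer iteration. For fixed $T$ this can prevent convergence to $Q^*$. Take one state, one action, cost $(1-\gamma)V/2$ and CVaR with $b=1$. Then $Q^*=V/2$ and $G(x,y)=x+|x-y|$. Let $T=1$ and $\theta_n=(n+1)^{-k}$ with $k\in(1/2,1]$. Each inner step moves $y$ by $C$ or sends it to an endpoint of $[0,V]$. Hence one of any two consecutive iterates is at distance at least $\min\{C,V\}/2$ from $Q^*$. If $Q_n\to Q^*$, the increments $Q_{n+1}-Q_n=\theta_n(\gamma|Q^*-y_n|+o(1))$ would have an infinite sum, which is impossible.
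\end{rem}

\subsection{Main results}

A \emph{step sequence} is a deterministic sequence $\vartheta_k\in(0,1]$, $k\ge1$, with $\sum_k\vartheta_k=\infty$. The first two theorems locate the threshold for arbitrary sampling.

\begin{thm}[Convergence above the threshold]\label{thm:up}
Suppose that Assumption \ref{as:steps} holds and $\kappa>\kappa^*$. Then, for every MDP and every starting point, Algorithm 1 satisfies $Q_n\to Q^*$ almost surely.
\end{thm}

\begin{thm}[Failure of every slower solver]\label{thm:low}
Let the risk measure be CVaR, let $\gamma\ge1/2$, and let $0<\kappa<\kappa^*$. There are a one-action MDP, a table $Q_0$ and a constant $\varepsilon_0>0$ with the following property. Take any consistent inner solver of speed at most $\kappa b$, any $\delta\in(0,1)$, and any step sequence with $\sum_k\vartheta_k^2\le\varepsilon_0\delta$. Let each pair use $\vartheta_k$ at its $k$-th visit. Then there is an adaptive order of sampling, satisfying Assumption \ref{as:steps}, for which the iterates \eqref{eq:outer} satisfy
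\[
\mathbb P\big(\|Q_n-Q^*\|=V\text{ for all }n\big)\ge1-\delta.
\]
\end{thm}

The worst-case limiting error therefore jumps at $\kappa^*$ from its largest possible value to zero. The next two theorems give the order of the threshold under balanced sampling.

\begin{thm}[Convergence under balanced sampling]\label{thm:balup}
Suppose that Assumption \ref{as:steps} holds, sampling is balanced, and $\kappa\ge6V/\sqrt{1-\gamma}$. Then, for every MDP and every starting point, Algorithm 1 satisfies $Q_n\to Q^*$ almost surely.
\end{thm}

\begin{thm}[Failure under synchronous sampling]\label{thm:ballow}
Let the risk measure be CVaR. There is $\gamma_0<1$, depending only on $b$, such that the following holds whenever $\gamma\ge\gamma_0$ and $\kappa=\lambda T\le10^{-6}V/\sqrt{1-\gamma}$. There are a two-action MDP with at most $1+(1-\gamma)^{-1/2}$ states, a starting point and a constant $\varepsilon_0>0$ such that, for every $\delta\in(0,1)$ and every step sequence with $\sum_k\vartheta_k^2\le\varepsilon_0\delta$, Algorithm 1 with $\theta_n(i)=\vartheta_{n+1}$ satisfies
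\[
\mathbb P\big(\|Q_n-Q^*\|\ge100\,\kappa\sqrt{1-\gamma}\ \text{ for all }n\big)\ge1-\delta.
\]
\end{thm}

\begin{rem}
Only the product $\lambda T$ enters the thresholds. For CVaR and $\gamma\to1$, the critical product is asymptotic to $\frac12C_{\max}(1-\gamma)^{-2}$ under arbitrary sampling. Under balanced sampling it has order $C_{\max}(1-\gamma)^{-3/2}$. For example, $C_{\max}=1$, $\gamma=0.99$ and $\alpha=0.95$ give $\kappa^*\approx4.9\times10^3$. By contrast, $\kappa^*=0$ when $\gamma\le1-\alpha$. The CVaR experiments of \cite{HH} use $\gamma=\alpha=0.1$, which lies in this second range. The constants in Theorems \ref{thm:balup} and \ref{thm:ballow} are not optimized, and our $\gamma_0$ is very close to one.
\end{rem}

The convergence theorems do not extend to all saddle-point risk measures in \cite{HH}. Absolute semi-deviation with weight $\iota\in(0,1]$ is represented there by
\begin{equation}\label{eq:semi}
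G(x,y,z)=x+\iota(x-y)_++\iota z(y-x),\qquad y\in[0,V],\ z\in[0,1].
\end{equation}

\begin{prop}\label{prop:dual}
In Algorithm 1, use \eqref{eq:semi} and replace \eqref{eq:inner} by simultaneous projected descent in $y$ and ascent in $z$, with step $\lambda\theta_n$. For every $\gamma$, $\lambda$ and $T$, there are a three-state MDP and a starting point with the following property. Under synchronous sampling with any step sequence for which $\sum_k\vartheta_k^2$ is small enough, $Q_n\not\to Q^*$ with probability at least $1/2$.
\end{prop}

\section{Proofs of main results}

We suppress the pair $i$ when it is fixed. The letter $C$ denotes constants that do not depend on $n$.

\subsection{Convergence above the threshold}

We prove Theorem \ref{thm:up} in four steps.

\medskip
\noindent\textbf{Step 1: Separating drift and noise.}
Put $\xi_n:=\gamma[G(X_{n,1},y_n)-g(v_n,y_n)]$. Then \eqref{eq:outer} reads
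\begin{equation}\label{eq:Q}
Q_{n+1}=\min\big\{V,\ Q_n+\theta_n[c+\gamma g(v_n,y_n)-Q_n+\xi_n]\big\}.
\end{equation}
Define $p_n$ and $\zeta_n$ by
\begin{equation}\label{eq:y}
y_{n+1}=y_n+\kappa\theta_n(p_n+\zeta_n),\qquad \kappa\theta_np_n=\E[y_{n+1}-y_n\mid\cF_n].
\end{equation}
When $\theta_n=0$, set $\xi_n=p_n=\zeta_n=0$. Both $\xi_n$ and $\zeta_n$ are bounded martingale differences. Hence $\sum_n\theta_n\xi_n$ and $\sum_n\theta_n\zeta_n$ converge almost surely on the event $\sum_n\theta_n^2<\infty$.

\begin{lem}\label{lem:sub}
Almost surely, whenever $\theta_n>0$, we have $p_n\in[-1,b]$ and
\begin{equation}\label{eq:sub}
g(v_n,y_n)\le g(v_n,y')+p_n(y'-y_n)+C\theta_n\qquad\text{for all }y'\in[0,V].
\end{equation}
Here $C$ depends only on $b$ and $\kappa$.
\end{lem}

\begin{proof}
Put $r_t:=\ell'(X_{n,t}-y_{n,t})-1\in[-1,b]$ and $\tilde r_t:=(y_{n,t+1}-y_{n,t})/(\lambda\theta_n)$. Then $\tilde r_t$ lies between $0$ and $r_t$. Convexity and the projection inequality give
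\[
G(X_{n,t},y_{n,t})\le G(X_{n,t},y')+r_t(y'-y_{n,t}),\qquad(\tilde r_t-r_t)(y'-y_{n,t+1})\ge0.
\]
All inner iterates are within $C\theta_n$ of $y_n$. Therefore
\[
G(X_{n,t},y_n)\le G(X_{n,t},y')+\tilde r_t(y'-y_n)+C\theta_n.
\]
Average over $t$ and take conditional expectations. This proves \eqref{eq:sub} for a countable dense set of $y'$, and continuity gives the rest.
\end{proof}

Fix a sample path on which these conclusions and Assumption \ref{as:steps} hold. The \emph{length} of a window of consecutive indices is the sum of $\theta_k$ over it. Call a sequence $(\epsilon_n)$ \emph{negligible} if the sums $\sum_k\theta_k\epsilon_k$ over windows of length at most $2$ tend to zero, uniformly, as the first index of the window tends to infinity. The sequences $\xi_n$ and $\zeta_n$ are negligible, and so is every null sequence. By summation by parts, $\chi_n\zeta_n$ is negligible if $\chi_n$ is bounded and $|\chi_{n+1}-\chi_n|\le C\theta_n$.

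\begin{lem}\label{lem:drift}
Let $(x_n)$ be bounded, with $|x_{n+1}-x_n|\le C\theta_n$. Let $(\epsilon_n)$ be negligible and let $\eta>0$. Suppose that, for all large $n$, $x_n>a$ implies $x_{n+1}-x_n\le\theta_n(\epsilon_n-\eta)$. Then $\limsup_nx_n\le a$.
\end{lem}

\begin{proof}
Consider a late run of consecutive indices with $x_n>a$. Cut it into windows of length between $1$ and $2$, with at most one shorter window at the end. Each full window lowers $x$ by at least $\eta/2$, and an initial part of a window raises it by at most $o(1)$. Since $x$ is bounded, every run is finite. A late run starts below $a+o(1)$, because $\theta_n\to0$, and so it stays below $a+o(1)$.
\end{proof}

\noindent\textbf{Step 2: Locating the inner variable.}

\begin{lem}\label{lem:track}
Let $u^-,u^+\in[0,V]^{\mathbb S}$. Suppose that $u^-\le v_n\le u^+$ on the support of $P_i$ for all large $n$. Then all limit points of $y_n(i)$ lie in $[Y_i^-(u^-),Y_i^+(u^+)]$. Only the step-size conditions for the pair $i$ are needed.
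\end{lem}

\begin{proof}
Let $y':=Y^-(u^-)$ and suppose that $y_n<y'-\epsilon$, where $\epsilon>0$. By \eqref{eq:slopes} with $m=0$, and by the definition of $y'$,
\[
g(v_n,y_n)-g(v_n,y')\ge g(u^-,y_n)-g(u^-,y')\ge g(u^-,y'-\epsilon)-g(u^-,y')>0.
\]
By \eqref{eq:sub}, $p_n$ is bounded below by a positive constant at all late updates of this kind. Lemma \ref{lem:drift}, applied to $-y_n$, gives $\liminf_ny_n\ge y'-\epsilon$. The upper bound is symmetric.
\end{proof}

\noindent\textbf{Step 3: Bounding the overshoot.}

\begin{lem}\label{lem:gain}
In the setting of Lemma \ref{lem:track}, let $M:=\|u^+-u^-\|>0$. Then
\[
c+\gamma\rho_i(u^-)\le\liminf_nQ_n(i)\le\limsup_nQ_n(i)\le c+\gamma\rho_i(u^+)+\gamma\Gamma(M).
\]
\end{lem}

\begin{proof}
For large $n$ we have $g(v_n,y_n)\ge\rho_i(u^-)$. Also $c+\gamma\rho_i(u^-)\le V$, so the truncation is eventually inactive whenever $Q_n<c+\gamma\rho_i(u^-)-\epsilon$. Lemma \ref{lem:drift}, applied to $-Q_n$, gives the lower bound.

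For the upper bound put $d_0:=\Gamma(M)/b\in(0,M)$. Define $\phi(d):=0$ for $d\le d_0$, and
\[
\phi(d):=b\sigma\Big[e^{(d-d_0)/\sigma}-1-\frac{d-d_0}{\sigma}\Big]\qquad\text{for }d\ge d_0.
\]
Then $\phi\ge0$, and $\phi'$ is Lipschitz on bounded sets. We claim that
\begin{equation}\label{eq:HJ}
p\,\big(d-\kappa\phi'(d)\big)+\phi(d)\le\Gamma(M)\qquad\text{for }0\le d\le M\text{ and }p\le b.
\end{equation}
For $d\le d_0$, the left side is $pd\le bd_0$. On $[d_0,M]$, the function
\[
d-\kappa\phi'(d)=d+\sigma-\sigma e^{(d-d_0)/\sigma}
\]
is decreasing. It vanishes at $M$, because $e^{(M-d_0)/\sigma}=1+M/\sigma$. Hence the left side of \eqref{eq:HJ} is largest at $p=b$, where it equals $bd_0$. This proves the claim.

Now put $y':=Y^-(u^+)$, $d_n:=y'-y_n$ and $W_n:=Q_n+\gamma\phi(d_n)$, for $n\ge1$. Lemmas \ref{lem:Y} and \ref{lem:track} give $\limsup_nd_n\le M$. By \eqref{eq:Q}, \eqref{eq:y} and Taylor's formula,
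\[
W_{n+1}-W_n\le\theta_n\,[c+\gamma H_n-W_n+\epsilon_n],\qquad H_n:=g(v_n,y_n)-\kappa\phi'(d_n)p_n+\phi(d_n),
\]
where $\epsilon_n:=\xi_n-\gamma\kappa\phi'(d_n)\zeta_n+C\theta_n$ is negligible.

Consider a late $n$ with $\theta_n>0$. If $d_n\ge0$, we use \eqref{eq:sub}, \eqref{eq:HJ} and $g(v_n,y')\le g(u^+,y')=\rho_i(u^+)$. They give
\[
H_n\le\rho_i(u^+)+\Gamma(M)+o(1).
\]
If $d_n<0$, then $y_n$ is within $o(1)$ of a minimizer of $g(u^+,\cdot)$, by Lemma \ref{lem:track}. In that case $H_n=g(v_n,y_n)\le g(u^+,y_n)\le\rho_i(u^+)+o(1)$. Lemma \ref{lem:drift} now yields $\limsup_nW_n\le c+\gamma\rho_i(u^+)+\gamma\Gamma(M)$, and $Q_n\le W_n$.
\end{proof}

\noindent\textbf{Step 4: Closing the loop.}
Let $\underline v:=\liminf_nv_n$, $\overline v:=\limsup_nv_n$ and $M_0:=\|\overline v-\underline v\|\le V$. Apply Lemma \ref{lem:gain} with $u^-=\max\{\underline v-\eta,0\}$ and $u^+=\min\{\overline v+\eta,V\}$, and let $\eta\downarrow0$. This gives
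\begin{equation}\label{eq:sandwich}
c_i+\gamma\rho_i(\underline v)\le\liminf_nQ_n(i)\le\limsup_nQ_n(i)\le c_i+\gamma\rho_i(\overline v)+\gamma\Gamma(M_0).
\end{equation}
For each $s$ there is an action $a$ with $\underline v(s)=\liminf_nQ_n(s,a)$, and for this action $\overline v(s)\le\limsup_nQ_n(s,a)$. Since $\rho_i$ is $1$-Lipschitz, we obtain
\[
M_0\le\gamma\,(M_0+\Gamma(M_0)).
\]
But $\Gamma(M)/M$ is increasing, so \eqref{eq:sign} gives $\gamma(M+\Gamma(M))<M$ for all $M\in(0,V]$. Hence $M_0=0$. By \eqref{eq:sandwich}, $Q_n$ converges to a fixed point of $\cT$. This proves Theorem \ref{thm:up}. \qed

\subsection{Failure of every slower solver}

We prove Theorem \ref{thm:low}. The construction uses a state with two successors. One has value $V$ and probability just below $1-\alpha$, and the other has value near zero. The CVaR is then almost $V$, while the minimizer is near zero. If the second successor now rises, the inner variable lags behind and the $Q$-value overshoots. We chain such states so that the overshoot makes up for discounting.

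\medskip
\noindent\textbf{Step 1: The MDP.}
Put $F(x):=\gamma(V+\Gamma(x))$. By \eqref{eq:sign}, $\gamma\Gamma(V)>(1-\gamma)V$. Recall that $\Gamma(x)/x^2$ is decreasing. For $u\in(0,1]$ we therefore have
\[
F(uV)-uV>V[\gamma+(1-\gamma)u^2-u]=V(1-u)\big(\gamma-(1-\gamma)u\big)\ge0,
\]
where the last inequality uses $\gamma\ge1/2$. Also $F(0)>0$. Hence
\[
\Delta:=\tfrac12\min_{0\le x\le V}\,(F(x)-x)>0.
\]
Let $m:=\lceil V/\Delta\rceil$. Let $\eta\in(0,V/2)$ be a small constant, to be fixed in Step 3.

The states are $(j,k)$ with $j\in\mathbb Z/3\mathbb Z$ and $0\le k\le m$. Those with first coordinate $j$ form \emph{block} $j$. There is one action and all costs are zero, so $Q^*=0$. The state $(j,0)$ moves to $(j-1,m)$. For $k\ge1$, the state $(j,k)$ moves to $(j-1,m)$ with probability
\[
\bar p:=\frac{1-\eta/V}{1+b},
\]
and otherwise to $(j,k-1)$. Let $Q_0(-1,m)=V$, and let all other entries of $Q_0$ be zero.

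Let $\mathcal E$ be the event that $|\sum_n\theta_n(i)\xi_n(i)|\le\eta$ for every state $i$ and every finite window of indices. The $\xi_n$ are bounded martingale differences, whatever the solver and the order of sampling. By the maximal inequality for square-integrable martingales, we can choose $\varepsilon_0\le\eta^2$ so that $\sum_k\vartheta_k^2\le\varepsilon_0\delta$ implies $\mathbb P(\mathcal E)\ge1-\delta$. All steps are then at most $\eta$.

\medskip
\noindent\textbf{Step 2: The order of sampling.}
We sample one state at a time, in rounds $j=0,1,2,\dots$, with block indices read modulo $3$. Round $j$ starts from
\begin{equation}\label{eq:inv}
Q(j-1,m)=V,\qquad Q\le\eta\ \text{ on blocks }j\text{ and }j+1.
\end{equation}
This holds initially. A round has three phases.

\emph{Charging.} For $k=m,m-1,\dots,1$, sample $(j,k)$ until $y(j,k)\le2\eta$ and $Q(j,k)\ge\gamma V-2\eta$.

\emph{Firing.} For $k=1,\dots,m$, sample $(j,k)$ until $Q(j,k)\ge\min\{V,\,Q(j,k-1)+\Delta\}$.

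\emph{Resetting.} For $k=0,1,\dots,m$, sample $(j-1,k)$ at least once, and until $Q(j-1,k)\le\eta$.

If an inequality defining $\mathcal E$ is ever violated, we switch to cyclic sampling of all states.

No state is its own successor, so the successor values are constant while one state is being sampled. During charging, they are $V$ and some $x\le\eta$. The objective has slope $-b$ below $x$ and slope $\eta/V$ between $x$ and $V$. Its unique minimizer is $x$, and its minimum is at least $V-\eta$. If the sampling of this state never stopped, consistency would give $y_n\to x$, and Lemma \ref{lem:drift} would give $\liminf_nQ_n\ge\gamma(V-\eta)$. Hence charging ends almost surely.

During resetting, all successor values are at most $\eta$, since $j-2\equiv j+1$. If the sampling of a state never stopped, consistency and Lemma \ref{lem:drift} would give $\limsup_nQ_n\le\gamma\eta<\eta$. Hence resetting also ends almost surely.

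\medskip
\noindent\textbf{Step 3: Firing succeeds on $\mathcal E$.}
Fix $k$ and put $x:=Q(j,k-1)$. Suppose that the firing of $(j,k)$ never stops. Then the truncation in \eqref{eq:Q} is never active. Let $t_n$ be the sum of the steps taken since this firing began. The variable $y(j,k)$ cannot have increased between charging and firing, so the speed limit gives $y_n\le2\eta+\sigma t_n$. For CVaR, $G(X,y)\ge(1+b)X-by$. Hence
\[
g(v_n,y_n)\ge V-\eta+bx-by_n\ge V+b(x-\sigma t_n)-(1+2b)\eta.
\]
We compare $Q_n$ with
\[
q(t):=\gamma V+\gamma b\big[(x+\sigma)(1-e^{-t})-\sigma t\big].
\]
This function solves $\dot q=\gamma V+\gamma b(x-\sigma t)-q$ with $q(0)=\gamma V$. At $t^*:=\ln(1+x/\sigma)$ it takes the value $F(x)$. Its first two derivatives are bounded by $b(V+\sigma)$ on $[0,\infty)$.

The difference $D_n:=Q_n-q(t_n)$ is initially at least $-2\eta$, and it satisfies
\[
D_{n+1}\ge(1-\theta_n)D_n+\theta_n(\xi_n-C\eta).
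\]
In this step, $C$ depends only on $b$, $\sigma$ and $V$. When the recursion is unrolled, the terms $\theta_l\xi_l$ receive weights in $[0,1]$ that are nondecreasing in $l$. By summation by parts, their total is at least $-\eta$ on $\mathcal E$. Thus $D_n\ge-C\eta$ throughout. At the first $n$ with $t_n\ge t^*$ we get
\[
Q_n\ge F(x)-C\eta\ge x+2\Delta-C\eta.
\]
Fix $\eta$ so that $C\eta\le\Delta$. The stopping condition is then met, which is a contradiction.

\medskip
\noindent\textbf{Step 4: Conclusion.}
After firing, $Q(j,k)\ge\min\{V,k\Delta\}$ by induction on $k$. In particular $Q(j,m)=V$. After resetting, \eqref{eq:inv} holds with $j+1$ in place of $j$. Almost surely on $\mathcal E$, there are therefore infinitely many rounds, and every state is sampled infinitely often. Outside $\mathcal E$ the same is ensured by cyclic sampling. So Assumption \ref{as:steps} holds.

On $\mathcal E$, the entry $Q(j-1,m)=V$ is not touched in round $j$ until $Q(j,m)=V$. Thus $\|Q_n-Q^*\|=V$ for all $n$. This proves Theorem \ref{thm:low}. \qed

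\subsection{Convergence under balanced sampling}

We prove Theorem \ref{thm:balup}. Under balanced sampling, a successor value cannot jump while its predecessor waits. We show that the whole table must in fact move slowly.

\medskip
\noindent\textbf{Step 1: Fluid limits.}
Let $\bar\theta_n$ be the mean of $\theta_n(i)$ over $i\in\mathbb K$, and put $t_n:=\sum_{k<n}\bar\theta_k$. Place $(Q_n,y_n)$ at time $t_n$ and interpolate linearly. Since $\theta_n(i)\le|\mathbb K|\bar\theta_n$, the resulting path is Lipschitz with a deterministic constant. Define the \emph{error level} after iteration $n$ by
\[
\omega_n:=\max_i\sup_{m\ge l\ge n}\Big\{\theta_l(i)+\Big|\sum_{k=l}^m\theta_k(i)\xi_k(i)\Big|+\Big|\sum_{k=l}^m\theta_k(i)\zeta_k(i)\Big|+\Big|\sum_{k=l}^m(\theta_k(i)-\bar\theta_k)\Big|\Big\}.
\]
Under the hypotheses of the theorem, $\omega_n\to0$ almost surely.

A \emph{fluid solution} is a Lipschitz path $(Q(t),y(t))$ with entries in $[0,V]$ such that, with $v:=v_Q$, the following hold for every $i$ and almost every $t$:
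\begin{align}
&\dot Q_i\le c_i+\gamma g_i(v,y_i)-Q_i,\qquad\text{with equality if }Q_i<V,\label{eq:F1}\\
&g_i(v,y_i)\le g_i(v,y')+\kappa^{-1}\dot y_i\,(y'-y_i)\qquad\text{for all }y'\in[0,V].\label{eq:F2}
\end{align}
Letting $y'\to y_i$ in \eqref{eq:F2} gives
\begin{equation}\label{eq:F3}
\dot y_i\ge-\kappa\,\partial^+g_i(v,y_i)\ \text{ if }y_i<V,\qquad\dot y_i\le-\kappa\,\partial^-g_i(v,y_i)\ \text{ if }y_i>0.
\end{equation}

\begin{lem}\label{lem:fluid}
Consider time shifts of pieces of interpolated paths, possibly from different runs on the same MDP, whose error levels tend to zero. Every locally uniform limit of these pieces is a fluid solution.
\end{lem}

\begin{proof}
On a bounded time interval, the sequences $Q_n$, $y_n$, $g(v_n,y_n)$ and $g(v_n,y')$ have bounded total variation. Multiply \eqref{eq:sub} by $\theta_n(i)$ and sum over the interval. By summation by parts, we may replace $\theta_n(i)p_n$ by $(y_{n+1}-y_n)/\kappa$, and the remaining factors $\theta_n(i)$ by $\bar\theta_n$. The cost is at most a constant times the error level. The sum $\sum_n(y_{n+1}-y_n)(y'-y_n)$ equals the decrease of $\frac12(y'-y)^2$, up to an error of the same order. In the limit we obtain the integral of \eqref{eq:F2} over the interval. Differentiation gives \eqref{eq:F2} for a countable dense set of $y'$, and hence for all $y'$.

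The same argument applied to \eqref{eq:Q} gives the inequality in \eqref{eq:F1}. On a compact interval where the limit has $Q_i<V$, the truncation is eventually inactive, and equality follows.
\end{proof}

We use two further facts. The first is elementary.

\begin{fact}\label{fact:barrier}
Let $x$ be bounded and Lipschitz on an interval $J$. Suppose that $\dot x\le-\eta<0$ almost everywhere on $\{x>0\}$. If $J$ is unbounded below, or if $x\le0$ at its left endpoint, then $x\le0$ on $J$.
\end{fact}

The second is the case of constant steps and a constant error bound in \cite[Theorem 1.1]{BCP}.

\begin{fact}\label{fact:KM}
Let $S$ be a nonexpansive self-map of a closed convex subset of a Banach space. Let $x_k$ be points of this set with $x_{k+1}=(1-h)x_k+h(Sx_k+e_{k+1})$, where $h\in(0,1)$. Suppose that $\|e_k\|\le\epsilon$ and $\|Sx_k-x_0\|\le M$ for all $k$. With $\psi(u):=\min\{1,1/\sqrt{\pi u}\}$,
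\[
\|x_n-Sx_n\|\le M\,\psi\big(nh(1-h)\big)+2\epsilon h\sum_{k=0}^{n-1}\psi\big(kh(1-h)\big)+2\epsilon.
\]
\end{fact}

Suppose now that $Q_n\not\to Q^*$ on a sample path with $\omega_n\to0$. By the Arzel\`a--Ascoli theorem and Lemma \ref{lem:fluid}, there is a fluid solution on all of $\R$ with $Q(0)\ne Q^*$. Define
\[
M:=\sup_t\|Q(t)-Q^*\|\in(0,V],\qquad\Lambda:=\operatorname*{ess\,sup}_t\|\dot Q(t)\|,\qquad E:=\sup_{t,i}\,[g_i(v,y_i)-\rho_i(v)].
\]
We derive three inequalities between these numbers.

\medskip
\noindent\textbf{Step 2: The inner error bounds the outer error.}
Write $\dot Q=\cT Q-Q+f$. By \eqref{eq:F1}, $f_i\le E$, and $f_i\ge0$ where $Q_i<V$. Almost everywhere on $\{Q_i=V\}$ we have $\dot Q_i=0$, so $f_i=V-(\cT Q)(i)\ge0$ there too. Since $Q$ is bounded,
\[
Q(t)=\int_0^\infty e^{-s}\,(\cT Q+f)(t-s)\,ds.
\]
The operator $\cT$ is a monotone $\gamma$-contraction. Hence $N:=\sup_{t,i}(Q_i^*-Q_i(t))_+$ satisfies $N\le\gamma N$, and $M\le\gamma M+E$. Thus
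\begin{equation}\label{eq:I1}
Q^*\le Q(t)\le Q^*+M,\qquad(1-\gamma)M\le E.
\end{equation}

\noindent\textbf{Step 3: The speed of the table bounds the inner error.}
Fix $i$ and put $u:=\min\{v^*+M,V\}$, so that $v^*\le v(t)\le u$. On the set where $y<Y^-(v^*)-\epsilon$, \eqref{eq:F3} and \eqref{eq:slopes} give
\[
\dot y\ge-\kappa\,\partial^+g\big(v^*,Y^-(v^*)-\epsilon\big)>0.
\]
Fact \ref{fact:barrier} yields $y\ge Y^-(v^*)$. Symmetrically, $y\le Y^+(u)$. By Lemma \ref{lem:Y}, $y(t)$ is therefore within $M$ of a minimizer of $g(v(t),\cdot)$.

Next we show that $|\dot y|\le\Lambda$ almost everywhere. Take $q>\Lambda/\kappa$ and put $w(t):=Y^-(v(t);q)$. This function is $\Lambda$-Lipschitz by Lemma \ref{lem:Y}. On $\{y<w\}$, \eqref{eq:F3} gives $\dot y\ge\kappa q>\Lambda$. So $y\ge w$ by Fact \ref{fact:barrier}. On $\{y>w\}$ we have $\partial^-g(v,y)\ge-q$, and hence $\dot y\le\kappa q$. Almost everywhere on $\{y=w\}$ we have $\dot y=\dot w\le\Lambda$. Letting $q\downarrow\Lambda/\kappa$ gives $\dot y\le\Lambda$. The same argument with $Y^+$ gives $\dot y\ge-\Lambda$.

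Taking $y'$ in \eqref{eq:F2} to be the nearest minimizer, we conclude that
\begin{equation}\label{eq:I2}
E\le M\Lambda/\kappa.
\end{equation}

\noindent\textbf{Step 4: The two errors bound the speed of the table.}
Fix $t\in\R$ and $\tau>0$. Put $h:=\tau/n$ and $x_k:=Q(t-\tau+kh)$. These points satisfy the recursion of Fact \ref{fact:KM} with $S=\cT$ and $\epsilon=E+2\Lambda h$. Both $\cT x_k$ and $x_0$ lie between $Q^*$ and $Q^*+M$, so $\|\cT x_k-x_0\|\le M$. Letting $n\to\infty$, we obtain
\[
\|Q(t)-\cT Q(t)\|\le\frac{M}{\sqrt{\pi\tau}}+4E\sqrt{\frac\tau\pi}+2E.
\]
By \eqref{eq:I1}, $E>0$. Choose $\tau=M/(4E)$ and add $\|f\|\le E$. This gives
\begin{equation}\label{eq:I3}
\Lambda\le4\sqrt{ME/\pi}+3E.
\end{equation}
Combining \eqref{eq:I1}, \eqref{eq:I2} and \eqref{eq:I3},
\[
\kappa\le\frac{M\Lambda}{E}\le M\Big(4\sqrt{\frac{M}{\pi E}}+3\Big)\le V\Big(\frac{4}{\sqrt{\pi(1-\gamma)}}+3\Big)<\frac{6V}{\sqrt{1-\gamma}}.
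\]
This contradicts the hypothesis and proves Theorem \ref{thm:balup}. \qed

\subsection{Failure under synchronous sampling}

We prove Theorem \ref{thm:ballow} by constructing a wave that travels around a ring of states. One action amplifies the wave through the lag of its inner variable. A second action limits the amplitude.

Put $h:=1-\gamma$. In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $h\to0$ and do not depend on $V$. We take $h$ sufficiently small in terms of $b$. For CVaR, the algorithm is unchanged when $Q$, $y$, $V$, $\lambda$ and the costs are multiplied by a common positive factor. We take $10^5\kappa\sqrt h$ as the unit of cost. In this unit,
\[
\kappa=10^{-5}h^{-1/2},\qquad V\ge10,
\]
and we must keep $\|Q_n-Q^*\|$ above $0.001$.

\medskip
\noindent\textbf{Step 1: The MDP.}
Let $L:=\lfloor h^{-1/2}\rfloor$ and $\beta:=25h<b$. The states are $j\in\mathbb Z/L\mathbb Z$, together with a state $\circ$ that is absorbing and has zero cost under both actions. At state $j$:
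\begin{itemize}
\item action 1 has cost $0$, and leads to $j-1$ with probability $(1+\beta)/(1+b)$ and otherwise to $\circ$;
\item action 2 has cost $h$, and leads to $j-1$.
\end{itemize}
Thus $v^*=0$. At $\circ$ we start from $Q=y=0$. These entries stay zero, since $\ell'(0)=0$. On the ring, write
\[
A_j:=Q(j,1),\qquad B_j:=Q(j,2)-h,\qquad y_j:=y(j,1),\qquad w_j:=y(j,2).
\]
The starting point is
\[
A_j=B_j=y_{j+1}=w_{j+1}=0.006\,\big(1+\cos(2\pi j/L)\big).
\]
For a vector $x$ on the ring, put $\hat x_k:=L^{-1}\sum_jx_je^{-2\pi\ii jk/L}$ for $-L/2<k\le L/2$. Let $z:=\hat v_1$, which is initially $0.003$. Let $\mathcal R$ be the region where all entries of $Q$ are below $3$ and $|z|>0.001$. In $\mathcal R$ we have $\|Q-Q^*\|\ge\|v\|>0.001$.

\begin{lem}\label{lem:wave}
Consider a fluid solution with zero entries at $\circ$. Suppose that it is defined on $J=(-\infty,0]$, or that it is defined on $J=[-\tau,0]$ and begins at the starting point. If it stays in the closure of $\mathcal R$, then it lies in $\mathcal R$ at time $0$.
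\end{lem}

The lemma implies the theorem. Indeed, there is $\omega^*>0$ such that no run with $\omega_0\le\omega^*$ leaves $\mathcal R$. Otherwise we could take runs with $\omega_0\to0$, shift their first exit times to zero, and pass to a locally uniform limit. By Lemma \ref{lem:fluid}, this limit would contradict Lemma \ref{lem:wave}. The maximal inequality for martingales then provides $\varepsilon_0$ such that $\sum_k\vartheta_k^2\le\varepsilon_0\delta$ implies $\mathbb P(\omega_0\le\omega^*)\ge1-\delta$.

It remains to prove Lemma \ref{lem:wave}. Each application of Fact \ref{fact:barrier} below concerns an inequality that holds at the starting point, so both kinds of interval are covered.

\medskip
\noindent\textbf{Step 2: Reducing the equations.}
By \eqref{eq:F3}, an inner variable above $3$ decreases at rate at least $\kappa$. So $y_j,w_j\le3$ by Fact \ref{fact:barrier}. Since $Q\le3<V$, equality holds in \eqref{eq:F1}. Hence $v$ is Lipschitz in time, with a constant depending only on $b$. For small $h$, this constant is less than $\kappa\min\{1,b\}$.

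Above $v_{j-1}$, both $y_j$ and $w_j$ decrease at rate at least $\kappa$. Below $v_{j-1}$, the variable $w_j$ increases at rate at least $\kappa b$. Fact \ref{fact:barrier} gives $w_j=v_{j-1}$ and $y_j\le v_{j-1}$.

For $0\le y\le v_{j-1}$, the objective of action 1 equals $v_{j-1}+\beta(v_{j-1}-y)$. Also, $\dot y_j=0$ almost everywhere on $\{y_j=0\}$. Therefore \eqref{eq:F1} and \eqref{eq:F3} give, almost everywhere,
\begin{gather}
\dot A_j=-A_j+\gamma v_{j-1}+\gamma\beta(v_{j-1}-y_j),\qquad\dot B_j=-B_j+\gamma v_{j-1},\label{eq:AB}\\
\dot y_j\le\kappa\beta,\qquad\text{with equality where }y_j<v_{j-1}.\label{eq:ydot}
\end{gather}
The difference $D_j:=A_j-B_j$ is
\begin{equation}\label{eq:D}
D_j(t)=\gamma\beta\int_0^\infty e^{-s}\,(v_{j-1}-y_j)(t-s)\,ds\ \in[0,3\beta].
\end{equation}
Here and below, integrands are taken to be zero at times before $J$. Since $v_j=B_j+\min\{D_j,h\}$, we have
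\begin{equation}\label{eq:B}
\dot B_j=-B_j+\gamma B_{j-1}+f_j,\qquad0\le f_j\le h.
\end{equation}
The derivative of $\max_jB_j$ is thus at most $h(1-\max_jB_j)$, so $B_j\le1$. All entries of $Q$ are therefore at most $1+O(h)<3$. We only have to exclude the case $|z(0)|=0.001$.

\medskip
\noindent\textbf{Step 3: A small wave does not reach the limiter.}
By \eqref{eq:B}, the $k$-th Fourier coefficient of $B$ is driven by $\hat f_k$ and damped at the rate $\nu_k:=1-\gamma\cos(2\pi k/L)$. The coefficients with $|k|\ge2$ vanish at the starting point. Parseval's identity gives $\sum_{k\ne0}|\hat f_k|^2\le h^2/4$. Using the Cauchy--Schwarz inequality twice, together with $\nu_k\ge\nu_2$ for $|k|\ge2$, we find
\[
\sum_{|k|\ge2}|\hat B_k(t)|\le\frac h2\int_0^\infty\Big(\sum_{|k|\ge2}e^{-2\nu_ks}\Big)^{1/2}ds\le\frac12\Big(\frac h{\nu_2}\sum_{|k|\ge2}\frac h{\nu_k}\Big)^{1/2}.
\]
As $h\to0$, we have $\nu_k/h\to1+2\pi^2k^2$, and always $\nu_k\ge8\gamma k^2h$. By dominated convergence, the limit of the right side is at most
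\[
\frac12\Big(\frac1{8\pi^2}\cdot\frac{\pi^2/6-1}{\pi^2}\Big)^{1/2}<0.0145.
\]
For small $h$ it follows that
\[
m^-\le B_j\le m^+,\qquad m^\pm:=\hat B_0\pm\big(2|\hat B_1|+0.015\big).
\]

The quantities $\nu_0$, $\nu_1$ and $f$ are $O(h)$, and $|B_j|\le1$. Hence $\hat B_0$ and $|\hat B_1|$ are $C_0h$-Lipschitz in time, for an absolute constant $C_0$. Where $y_j<m^-$, we have $y_j<v_{j-1}$, and so $\dot y_j=\kappa\beta=2.5\cdot10^{-4}\sqrt h$. For small $h$ this exceeds the Lipschitz constant of $m^-$. Fact \ref{fact:barrier} gives $y_j\ge m^-$, and hence
\[
v_{j-1}-y_j\le4|\hat B_1|+0.03+h.
\]
Insert this into \eqref{eq:D}, and use $|z-\hat B_1|\le h$. We obtain
\[
D_j(t)\le25h\,\big(4|z(t)|+0.03+O(h)\big).
\]
If $|z(t)|\le0.002$, the right side is at most $0.95h+O(h^2)<h$. In that case $v_j(t)=A_j(t)$ for all $j$.

\medskip
\noindent\textbf{Step 4: A small wave grows.}
Suppose that $|z(0)|=0.001$. Recall that $|\hat B_1|$ is $C_0h$-Lipschitz and that $|z|=0.003$ at the starting point. Hence there is an absolute constant $\eta>0$ such that $I:=[-\eta/h,0]\subset J$ and $|z|\le0.002$ on $I$. By Step 3 and \eqref{eq:AB}, on $I$ we have
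\[
\dot z=\mu z-\gamma\beta\,\hat y_1,\qquad\mu:=\gamma(1+\beta)e^{-2\pi\ii/L}-1.
\]
For small $h$,
\[
\operatorname{Re}\mu=(24-2\pi^2+o(1))\,h\ge4h,\qquad|\mu|\ge6\sqrt h,\qquad|\gamma\beta/\mu|\le5\sqrt h.
\]
Put $Z:=z-(\gamma\beta/\mu)\hat y_1$. Then $|Z-z|\le15\sqrt h$ and
\[
\dot Z=\mu Z-\frac{\gamma\beta}{\mu}\,\frac{d\hat y_1}{dt}.
\]
By \eqref{eq:ydot}, the total variation of each $y_j$ on $I$ is at most $2\kappa\beta\eta/h+3=5\cdot10^{-4}\eta/\sqrt h+3$. The same bound holds for $\hat y_1$. Since $|z|\ge0.001$ on $I$,
\[
|Z(0)|-|Z(-\eta/h)|\ge4\eta\,(0.001-15\sqrt h)-5\sqrt h\,\Big(\frac{5\cdot10^{-4}\eta}{\sqrt h}+3\Big)=0.0015\,\eta-O(\sqrt h).
\]
For small $h$ this gives $|z(0)|>|z(-\eta/h)|\ge0.001$, which is a contradiction. This proves Lemma \ref{lem:wave} and Theorem \ref{thm:ballow}. \qed

\section{Conclusion}

We have determined how fast the inner loop of truncated CVaR $Q$-learning must run when its steps are proportional to the outer steps. Under arbitrary sampling and for $\gamma\ge1/2$, the threshold is exactly $\kappa^*$, and no consistent solver with the same speed limit does better than the subgradient method. Under balanced sampling, the threshold has order $V/\sqrt{1-\gamma}$ as $\gamma\to1$. Between the two thresholds, convergence depends on the order of sampling. This does not happen for classical $Q$-learning under the same step-size conditions.

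The lower bounds concern the outer update \eqref{eq:outer}. They do not apply to methods that freeze their targets or otherwise change that update. We do not give convergence rates. The case $\kappa=\kappa^*$, the sharpness of $\kappa^*$ for $\gamma<1/2$, and the exact constant under balanced sampling remain open.

\section*{Appendix}

\textsc{Proof of Proposition \ref{prop:dual}:}
The proof uses the familiar rotation of descent--ascent on a bilinear function. There is one action. A state $s_0$ with zero cost moves to $s_-$ or $s_+$ with equal probabilities. These two states are absorbing, with costs $0$ and $C_{\max}$ respectively. As before, we use the left derivative of $(\cdot)_+$.

Start from $Q(s_-)=y(s_-)=0$ and $Q(s_+)=V$. These values never change. At $s_-$, the sampled objective is zero and the subgradient in $y$ is $\iota z\ge0$. At $s_+$, we have $G(x,y,z)\ge x$.

At $s_0$, put $w:=(y-V/2)+\ii(z-1/2)$. The mean objective is
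\[
\bar\rho+\iota\,(y-V/2)(z-1/2)=\bar\rho+\tfrac\iota2\operatorname{Im}(w^2),\qquad\bar\rho:=V/2+\iota V/4.
\]
Hence $Q^*(s_0)=\gamma\bar\rho<V$. In the interior of $[0,V]\times[0,1]$, both sampled objectives are polynomials in $(y,z)$. As long as the inner iterates stay there,
\[
w_{n+1}=(1+\ii\kappa\iota\theta_n)w_n+\theta_n\zeta_n+O(\theta_n^2),
\]
where $\zeta_n$ is a bounded martingale difference. Put $t_n:=\sum_{k<n}\theta_k$. The increments of $U_n:=e^{-\ii\kappa\iota t_n}w_n$ are martingale differences of size $O(\theta_n)$, plus terms of size $O(\theta_n^2)$.

Start from $|w_0|=\min\{V,1\}/8$, and stop when $|U_n-w_0|>|w_0|/2$. If $\sum_k\vartheta_k^2$ is small, the inner iterates are interior until then. By the maximal inequality, with probability at least $1/2$ we never stop. On this event, $U_n$ converges almost surely to a nonzero limit. So $\operatorname{Im}(w_n^2)$ is asymptotically a nonzero sinusoid in $t_n$.

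If $Q_n(s_0)\to\gamma\bar\rho$, the outer update would force $\sum_k\theta_k\operatorname{Im}(w_k^2)$ to tend to zero over all late windows of bounded length. This fails on each half-period where the sinusoid is positive. \qed

\end{document}
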